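# Which State Variables a Locally Ideal UC Formulation Needs: A Bounded-or-Exponential Law for General Branching on a Fixed Horizon

Claude

*Autonomous unpublished manuscript*

*Abstract*—Formulations of the unit commitment (UC) problem are usually compared by tightness and size. We show that a third property, the linear span of the integer state variables, decides how branch-and-bound with general disjunctions scales with the number $N$ of units. Fix a horizon of $T$ periods and describe each unit by its convex hull. Assume bounded data, penalized system constraints and a fixed cost for each on-interval. If the state variables span the $T(T+1)/2$ on-interval indicators, then every fleet, however heterogeneous, has a tree that certifies any fixed positive absolute tolerance and whose size is independent of $N$. Otherwise some fleets need $2^{\Omega(N)}$ leaves. The root bound is the same in both cases. We also give an explicit family with hard constraints and only a constant no-load cost. On this family, state variables built from windows shorter than the horizon need $\binom{N}{N/2}$ leaves, while one more variable per unit brings the number down to three. The lower bounds concern branching without added cutting planes or symmetry reductions.

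## NOMENCLATURE

Constants:

| Symbol | Meaning |
|---|---|
| $N,\ T$ | Numbers of units and periods |
| $r,\ m$ | $T(T+1)/2$ and $2T+1$ |
| $\underline P,\ \overline P$ | Output limits |
| $P_{\rm up},\ P_{\rm down}$ | Ramp limits |
| $P_{\rm start},\ P_{\rm shut}$ | Startup and shutdown limits |
| $D_t,\ E_t$ | Load and required committed capacity |
| $\Lambda$ | Penalty price of the system constraints |

Variables:

| Symbol | Meaning |
|---|---|
| $u_t,\ s_t,\ d_t$ | On, startup and shutdown indicators |
| $z_I$ | Indicator that the interval $I$ is a run |
| $y=\varphi(u)$ | State variables of a unit |
| $a=(P,W,C)$ | Output, committed capacity and cost |

Distances are measured in the $\ell_1$ norm.

## I. INTRODUCTION

The UC problem is solved in practice by mixed integer programming, and much effort has gone into its single-unit constraints. Convex hulls of short ramping polytopes are given in [2], [3]. Yang et al. [1] introduce indicators of three-period on/off patterns and derive strong inequalities from them. They compare the resulting model, 3P-HD, with a model 3P-HD-Pr from which the new variables are eliminated, and observe the same tightness. Longer windows are treated in [4]. Convex hull formulations for the whole horizon, with one variable per on-interval, appear in [5], [6].

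The purpose of this work has been a smaller search, yet the extra variables are judged by the bound they give. This leaves a basic question. Once each unit is described as tightly as possible, do the state variables still matter, and which ones are needed?

Existing theory does not answer it. Branching on single variables is exponential on very simple problems [7]. Exponential lower bounds for general disjunctions are known for several families [8], [9], and polynomial upper bounds for random binary programs with few constraints [10]. Every binary program has an extended formulation with a small tree, but that formulation may be exponentially large [11].

For UC on a fixed horizon, the relative duality gap vanishes in large fleets [12], although the absolute gap need not. Identical units can be aggregated exactly through on-interval variables [13], while coarser aggregations can fail [14]. The closest work to our upper bound is [15], which groups similar columns or blocks of an integer program to obtain nearly feasible solutions from few integer variables.

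This paper makes three contributions.

1) For locally ideal formulations on a fixed horizon, with bounded data and penalized system constraints, the worst-case tree size is either bounded at every fixed tolerance or exponential in $N$. We determine exactly which state variables give the first case (Theorem 1). The general lower bound uses fixed costs that depend on the on-interval.

2) The upper bound rests on an aggregation theorem for non-identical units, whose total error does not grow with $N$ (Theorem 2). We also show that no choice of state variables compensates for a relaxation that overstates a unit's profit at a mixture of admissible commitments (Theorem 3).

3) In the standard model with hard constraints, we separate every window shorter than the horizon from the full window (Theorem 4). For $T=3$ this is an exponential separation between 3P-HD and every unit-by-unit three-binary formulation.

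Section II sets out the model. Section III proves the general results, with two arguments placed in the Appendices. Section IV gives the explicit instances, and Section V concludes.

## II. UC PROBLEM AND ITS FORMULATIONS

### A. System constraints

Each unit contributes a vector $a_i=(P_i,W_i,C_i)\in\mathbb R^m$, consisting of its outputs, its committed capacities and its cost. We minimize $J(\sum_i a_i)$, where

$$J(P,W,C)=C+\Lambda\sum_t|P_t-D_t|+\Lambda\sum_t[E_t-W_t]^+,\qquad \Lambda>0. \tag{1}$$

Here $E_t$ is load plus spinning reserve, and $E_t=0$ switches the requirement off. The value $\Lambda=\infty$ denotes hard constraints. The optimal value is $Z_{\rm MIP}$.

### B. Constraints and variables describing a unit

A *run* of a commitment $u\in\{0,1\}^T$ is a maximal interval of on-periods. For each of the $r$ intervals $I$, put $z_I(u)=1$ if $I$ is a run of $u$, and $z_I(u)=0$ otherwise.

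Minimum up and down times and the initial status specify which runs and which maximal off-intervals are allowed. They define the set $\mathcal U$ of admissible commitments.

For $I=[h,k]$, let $Q_I$ contain the vectors $P\in\mathbb R^T$ that vanish outside $I$ and satisfy

$$\begin{gathered}\underline P\le P_t\le\overline P\quad(t\in I),\qquad -P_{\rm down}\le P_{t+1}-P_t\le P_{\rm up}\quad(h\le t<k),\\ P_h\le P_{\rm start}\ \text{ if }h>1,\qquad P_k\le P_{\rm shut}\ \text{ if }k<T.\end{gathered} \tag{2}$$

As in the polyhedral results of [1], output history is ignored. The cost of the run is

$$f_I(P)=c_I+\sum_{t\in I}(\beta P_t+\gamma P_t^2).$$

The constant $c_I$ covers no-load, startup and shutdown costs, and may depend on $I$ arbitrarily. Costs that depend on the preceding downtime are treated in Remark 2.

All parameters are nonnegative and $\underline P\le\min(P_{\rm start},P_{\rm shut},\overline P)$, so $Q_I\neq\emptyset$. A unit is *$B$-bounded* if its limits and cost coefficients are at most $B$. An instance is $B$-bounded if its units are and $\Lambda\le B$.

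Define the convex sets

$$A_I=\{(P,\overline P\mathbf 1_I,C):P\in Q_I,\ C\ge f_I(P)\},\qquad A(z)=\sum_I z_IA_I+\mathbb R_+(0,0,1).$$

A *schedule* is a commitment $u\in\mathcal U$ together with a contribution $a\in A(z(u))$. By convexity, every probability vector $w$ on $\mathcal U$ satisfies

$$A\Big(\sum_u w_uz(u)\Big)=\sum_u w_uA(z(u)). \tag{3}$$

### C. State variables and locally ideal formulations

A *state map* is an integer vector function $\varphi$ on $\{0,1\}^T$ whose components include $u_1,\dots,u_T$. The same map is used for all units. Three-binary models use $(u,s,d)$. The model 3P-HD adds the indicators $\mathcal T^3_t$ of the pattern off–on–off.

A *formulation* of unit $i$ is a convex set $X_i$ containing $(\varphi(u),a)$ for every schedule $(u,a)$. Auxiliary variables that are not branched on are projected out. The formulation is *locally ideal* if $X_i$ is the convex hull of these points. Thus the term refers here to the whole horizon and includes the cost.

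The relaxation minimizes $J(\sum_i a_i)$ subject to $(y_i,a_i)\in X_i$. Its value for locally ideal formulations does not depend on $\varphi$.

### D. Branch-and-bound trees

A *branching function* is an affine function $g(y_1,\dots,y_N)$ that is an integer whenever every $y_i$ lies in $\varphi(\{0,1\}^T)$. All integer combinations of state variables qualify. A node is split into $g\le k$ and $g\ge k+1$, with $k\in\mathbb Z$. Each commitment of the fleet therefore satisfies the branching constraints of exactly one leaf.

An *$\varepsilon$-tree* is a tree in which the relaxation at every leaf is infeasible or has value at least $Z_{\rm MIP}-\varepsilon$. A branch-and-bound search on this relaxation that stops with absolute tolerance $\varepsilon$ produces such a tree.

## III. METHODOLOGY FOR CHOOSING THE STATE VARIABLES

### A. The bounded-or-exponential law

Call $\varphi$ *complete* if every $z_I(u)$ is an affine function of $\varphi(u)$.

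**Theorem 1.** *Let every unit have its locally ideal formulation with state map $\varphi$.*

*(a) Suppose $\varphi$ is complete, $B\ge2$ and $0<\varepsilon\le1$. Then every $B$-bounded instance has an $\varepsilon$-tree with at most*

$$\min\Big\{F(T,B,\varepsilon),\ \exp\big(O(T^2\log^2(NTB/\varepsilon))\big)\Big\} \tag{4}$$

*leaves, where $F$ depends only on its three arguments.*

*(b) Suppose $\varphi$ is not complete. Then there is $c>0$ with the following property. For every large $N$ divisible by $2^T$, there is a $3T^3$-bounded instance with $N$ identical units on which every $\varepsilon$-tree with $\varepsilon<1/2$ has at least $e^{cN}$ leaves.*

The first bound in (4) is proved in Sections III.B and III.C, and the second in Appendix A. Part (b) is proved in Section III.D.

*Remark 1.* The functions $1$ and $z_I$ are linearly independent, as evaluation at commitments with at most one run shows. So the least number of state variables in a complete map is exactly $T(T+1)/2$. For $T=3$, the variables of 3P-HD are complete:

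$$z_{[1,1]}=d_2,\quad z_{[2,2]}=\mathcal T^3_2,\quad z_{[3,3]}=s_3,\quad z_{[1,2]}=d_3-\mathcal T^3_2,$$

$$z_{[2,3]}=s_2-\mathcal T^3_2,\qquad z_{[1,3]}=u_2-s_2-d_3+\mathcal T^3_2.$$

The one pattern variable kept in [1] is thus exactly what the three-binary model lacks on three periods.

### B. Aggregating non-identical units

**Lemma 1.** *There is $C_0=C_0(T,B)$ with the following property. Take $n$ $B$-bounded units with the same $\mathcal U$, whose corresponding parameters differ by at most $\delta$. Suppose $z_i\in\operatorname{conv}z(\mathcal U)$ and $\sum_i z_i$ is integral. Then every point of $\sum_iA_i(z_i)$ is within $C_0n\delta$ of the total contribution of some schedules of these units.*

*Proof.* Form an acyclic network with nodes $(t,\text{on})$ and $(t,\text{off})$. An allowed run $[h,k]$ gives an arc from $(h,\text{on})$ to $(k+1,\text{off})$. An allowed off-interval gives an arc with the labels exchanged. Join a source to the nodes at time $1$, and the nodes at time $T+1$ to a sink. Source–sink paths correspond to admissible commitments.

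The vectors $z_i$ give a flow of value $n$ whose values on run arcs are integers. By flow integrality, there is an integral flow with the same values on these arcs. Splitting it into paths gives $u_1,\dots,u_n\in\mathcal U$ with $\sum_i z(u_i)=\sum_i z_i$.

The polytopes (2) of different units are nonempty and have the same constraint matrix. By Hoffman's bound [16], their Hausdorff distance is at most a constant times the distance between their right-hand sides. Costs are Lipschitz in outputs and parameters on bounded sets. Hence $A_{i,I}$ and $A_{1,I}$ have Hausdorff distance at most $C'\delta$, with $C'=C'(T,B)$.

A commitment has at most $T$ runs. So both $\sum_iA_i(z_i)$ and $\sum_iA_i(z(u_i))$ are within Hausdorff distance $nTC'\delta$ of $A_1(\sum_i z_i)$. Take $C_0=2TC'$. ∎

Applying this lemma separately to each cluster of similar units is not enough, because the errors add up. The next proof uses clusters at two scales to make almost all errors cancel.

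We use the Shapley–Folkman lemma [17]. It states that a point of $\sum_j\operatorname{conv}S_j\subset\mathbb R^m$ can be written as $\sum_j b_j$, with $b_j\in\operatorname{conv}S_j$ for all $j$ and $b_j\in S_j$ for all but at most $m$ indices.

**Theorem 2.** *For all $T$, $B$ and $\varepsilon>0$ there is $\kappa$ such that every fleet of $B$-bounded units has a partition into at most $\kappa$ clusters with the following property. Suppose $z_i\in\operatorname{conv}z(\mathcal U_i)$, and the sum of the $z_i$ over each cluster is integral. Then every $a\in\sum_iA_i(z_i)$ is within $\varepsilon$ of the total contribution of some schedules of the fleet.*

*Proof.* Separate the units by their sets $\mathcal U_i$. Divide each parameter box into *cells* of side at most $\delta_1$, and let $\kappa_1$ be the number of possible cells. Subdivide each cell into boxes of side at most $\delta_2$. The units in one small box form a cluster. The two scales are chosen at the end.

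*Step 1: few mixed units per cluster.* By (3), write

$$z_i=\sum_u w_{iu}z(u),\qquad a=\sum_{i,u}w_{iu}a_{iu},\qquad a_{iu}\in A_i(z(u)),$$

where each $w_i$ is a probability vector. Keep the points $a_{iu}$ fixed.

For cluster $k$, with $N_k$ units, let $\Omega_k$ be the polytope of all such weights that have the given cluster sum. It is defined by nonnegativity and $N_k+r$ equations. These have $0/1$ coefficients and integer right-hand sides.

Replace $w$ by a vertex of $\{w\in\prod_k\Omega_k:\sum w_{iu}a_{iu}=a\}$. Let $m_k$ be the dimension of the smallest face of $\Omega_k$ containing the weights of cluster $k$. Only $m$ equations were added to the product, so $\sum_km_k\le m$.

Cluster $k$ has at most $N_k+r+m_k$ positive weights. Hence at most $r+m_k$ of its units are *mixed*, meaning that they have more than one positive weight. The other units already have schedules, which we keep. The $z$-vectors of the mixed units of a cluster have an integral sum.

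*Step 2: finitely many signatures.* Call a cluster *regular* if $m_k=0$. All but at most $m$ clusters are regular.

In a regular cluster, the mixed units have at most $2r$ positive weights in total. These weights are the unique solution of a linear system with $0/1$ coefficients and integer right-hand side. By Cramer's rule they have a common denominator $q\le q_0:=(2r)!$.

The *signature* of a regular cluster consists of its cell, the number $q$, and an ordered list of the weight vectors of its mixed units. There are at most $\kappa_1L$ signatures, where $L$ depends only on $T$. Collect clusters of equal signature into bundles of $q$ clusters. Fewer than $q_0$ clusters of each signature are left over.

*Step 3: clusters outside the bundles.* There are at most $\kappa_1Lq_0+m$ leftover or irregular clusters. Apply Lemma 1 to the mixed units of each. The total error is at most

$$(\kappa_1Lq_0+m)\,C_0(r+m)\,\delta_2. \tag{5}$$

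*Step 4: the bundles.* In a bundle, the $j$-th mixed units of the $q$ clusters form a *team* $i_1,\dots,i_q$. They lie in one cell and share a weight vector with denominator $q$. That vector is the empirical distribution of a list of commitments $u^1,\dots,u^q$. With superscripts taken modulo $q$, put

$$b_s=\sum_{l=1}^q a_{i_l,\,u^{l+s}},\qquad s=1,\dots,q.$$

Each $b_s$ is the total contribution of actual schedules. The current contribution of the team is exactly the average of the $b_s$.

By the Shapley–Folkman lemma, we can keep the sum over all teams unchanged while all but at most $m$ teams use a single $b_s$. Each remaining team uses a convex combination of its $b_s$. Its total $z$-vector is then $\sum_l z(u^l)$, which is integral. Lemma 1 rounds these teams with total error at most

$$m\,C_0q_0\,\delta_1. \tag{6}$$

Choose $\delta_1$ so that (6) is at most $\varepsilon/2$. This fixes $\kappa_1$. Then choose $\delta_2$ so that (5) is at most $\varepsilon/2$. Neither choice depends on the fleet. ∎

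### C. Bounded trees for complete state maps

We use the flatness theorem [18]. For each dimension $p$ there is $\omega(p)$ such that, on any bounded convex subset of $\mathbb R^p$ without integer points, some primitive integer linear form varies by at most $\omega(p)$. The recursion below is Lenstra's [19].

*Proof of the first bound in (4).* Since $\varphi$ is complete, $z$ extends to an affine function of $y$. By (3) and local idealness, $(y_i,a_i)\in X_i$ implies

$$z_i\in\operatorname{conv}z(\mathcal U_i),\qquad a_i\in A_i(z_i),\qquad\text{where } z_i=z(y_i). \tag{7}$$

Apply Theorem 2 with accuracy $\varepsilon/B$. The cluster sums of the $z_i$ give $p\le\kappa r$ branching functions. Let $\mathcal C\subset\mathbb R^p$ be the set of their values at relaxed points with objective below $Z_{\rm MIP}-\varepsilon$. This set is bounded and convex.

It contains no integer point. Otherwise, since $J$ is $B$-Lipschitz, Theorem 2 would give schedules with objective below $Z_{\rm MIP}$.

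Branch repeatedly on the form given by the flatness theorem. This produces at most two nodes that miss $\mathcal C$, and at most $\omega(p)+1$ nodes on which the form equals an integer. After a unimodular change of coordinates, each of the latter poses the same problem in dimension $p-1$. In dimension zero the set is empty.

The number of leaves is therefore at most $t(p)$, where $t(0)=1$ and $t(p)=(\omega(p)+1)t(p-1)+2$. No leaf meets $\mathcal C$, so the tree is an $\varepsilon$-tree. ∎

*Remark 2.* Hot and cold startup costs can be attached to off-intervals. Add the off-interval indicators to $z$, with sets $A_I$ that carry only a cost, and let $r$ count all components of $z$. Part (a) then holds, with the same proofs, for maps that span the enlarged vector.

*Remark 3.* Suppose the fleet consists of copies of $\kappa$ units, as in the replicated test systems of [1]. Lemma 1 with $\delta=0$ then replaces Theorem 2; this case is the exact aggregation of [13]. We obtain a $0$-tree with at most $t(\kappa r)$ leaves, even for feasible instances with hard constraints.

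### D. Exponential trees for the other formulations

The next lemma shows that a small tree has a leaf at which almost every unit is still undecided.

**Lemma 2.** *Let $w$ be a rational probability vector with support $S\subseteq\{0,1\}^T$, and let $0<\eta<1$. There is $c>0$ such that the following holds for all large $N$ with $Nw$ integral. For every tree with fewer than $e^{cN}$ leaves, there are a leaf and probability vectors $w^1,\dots,w^N$ on $S$ such that:*

1) *$\sum_iw^i=Nw$;*
2) *the states $y_i=\sum_uw^i_u\varphi(u)$ satisfy the branching constraints of the leaf;*
3) *$w^i\ge(1-\eta)w$ for at least $(1-\eta)N$ units.*

*Proof.* We use standard facts about the entropy $H$ and the relative entropy $\mathrm{KL}$ [20]. At least $(N+1)^{-|S|}e^{NH(w)}$ fleet commitments use each $u$ exactly $Nw_u$ times. Some leaf contains a set $\mathcal A$ consisting of at least an $e^{-cN}$ fraction of them.

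Let $w^i$ be the marginals of the uniform distribution on $\mathcal A$. Properties 1 and 2 follow by averaging. Subadditivity of entropy and property 1 give

$$\ln|\mathcal A|\le\sum_iH(w^i)=NH(w)-\sum_i\mathrm{KL}(w^i\|w).$$

So $\sum_i\mathrm{KL}(w^i\|w)\le cN+|S|\ln(N+1)$.

Let $w_*=\min_{u\in S}w_u$. By Pinsker's inequality, a unit for which $w^i\ge(1-\eta)w$ fails contributes at least $2\eta^2w_*^2$ to this sum. With $c=\eta^3w_*^2$ and $N$ large, there are at most $\eta N$ such units. ∎

The largest output available during a run $I=[h,k]$ is

$$e_I(t)=\min\{\overline P,\ P_{\rm start}+(t-h)P_{\rm up},\ P_{\rm shut}+(k-t)P_{\rm down}\},\qquad t\in I. \tag{8}$$

The second term is omitted if $h=1$, and the third if $k=T$. Put $e_I(t)=0$ outside $I$. Each term in (8) respects the ramp limits, so $e_I\in Q_I$. Every $P\in Q_I$ satisfies $P\le e_I$.

**Lemma 3.** *For every nonzero $\nu\in\mathbb R^r$, there are integer limits in $[1,3T^2]$ for which $\sum_I\nu_Ie_I\ne0$.*

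The proof is in Appendix B.

*Proof of Theorem 1(b).* Since $\varphi$ is not complete, there are real numbers $\mu_u$, for $u\in\{0,1\}^T$, with

$$\sum_u\mu_u=0,\qquad\sum_u\mu_u\varphi(u)=0,\qquad\nu:=\sum_u\mu_uz(u)\ne0.$$

Take the limits from Lemma 3 and admit all commitments. Set $\beta=\gamma=0$ and $c_I=\|e_I\|_1$. Commitment $u$ then has the integral maximum output $v(u)=\sum_Iz_I(u)e_I$ and the cost $\|v(u)\|_1$.

The vector $b=\sum_u\mu_uv(u)$ is nonzero. Scale $\mu$ so that one coordinate of $b$ equals $1/2$. Set $\Lambda=2$, $E=0$ and

$$D=N2^{-T}\sum_uv(u)+b.$$

One coordinate of $D$ lies in $\mathbb Z+\tfrac12$.

Consider any schedules, with total output $P$ and total maximum output $V=\sum_iv(u_i)\ge P$. Since $V$ is integral,

$$J-\sum_tD_t\ \ge\ \|V-P\|_1+\|P-D\|_1\ \ge\ \|V-D\|_1\ \ge\ \tfrac12. \tag{9}$$

Now apply Lemma 2 with $w$ uniform on $\{0,1\}^T$ and $\eta=1/2$. Let $n'\ge N/2$ be the number of units satisfying property 3. Add $\mu/n'$ to the weights of each of them. For large $N$ these remain probability vectors, and no state $y_i$ changes.

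Dispatch each commitment at $v(u)$. This gives a relaxed point at the leaf with total output $D$ and objective $\sum_tD_t$. By (9), the tree is not an $\varepsilon$-tree for any $\varepsilon<1/2$. ∎

The same lemma shows that complete state variables cannot replace tightness.

**Theorem 3.** *Let $X$ be a formulation of a unit, with any state map. Suppose it contains a point $(y^0,a^0)$, $a^0=(P^0,W^0,C^0)$, with $y^0\in\operatorname{conv}\varphi(\mathcal U)$. Suppose also that, for some price vector $\lambda$,*

$$C^0-\lambda\cdot P^0<\min\{C-\lambda\cdot P:\text{ schedules of the unit}\}. \tag{10}$$

*Then there are $c,\varepsilon_0>0$ and, for infinitely many $N$, instances with $N$ copies of the unit and a fixed finite $\Lambda$ on which every $\varepsilon_0N$-tree has at least $e^{cN}$ leaves.*

*Proof.* Write $y^0=\sum_uw_u\varphi(u)$. By mixing in a small weight of schedules, we may assume that $w$ is rational and that (10) still holds. Let $\delta>0$ be the difference between its two sides.

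Take $D=NP^0$, $E=0$ and $\Lambda=\max(1,\|\lambda\|_\infty)$. The penalty is at least $\lambda\cdot(D-P)$, so $Z_{\rm MIP}\ge N(C^0+\delta)$.

Fix points $a_u\in A(z(u))$ and put $R=\max_u\|a_u-a^0\|_1$. Apply Lemma 2. To each unit satisfying property 3, assign

$$a_i=(1-\eta)a^0+\sum_u\big(w^i_u-(1-\eta)w_u\big)a_u.$$

To the others, assign $a_i=\sum_uw^i_ua_u$. Then $(y_i,a_i)\in X$ and $\|\sum_ia_i-Na^0\|_1\le2\eta RN$.

The leaf therefore has value at most $N(C^0+2\eta R\Lambda)$. Choose $\eta$ with $2\eta R\Lambda<\delta/2$, and take $\varepsilon_0=\delta/2$. ∎

## IV. EXPLICIT INSTANCES AND ANALYSIS

The proof of Theorem 1(b) chooses the run costs freely. For window variables, the standard model with a constant no-load cost is enough.

### A. The instances

Let $T\ge3$ and $N=2n\ge4$. Call $2,\dots,T-1$ the *inner* periods, and for these put $\xi_t=(T-1-t)\bmod2$. All units have

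$$\underline P=1,\quad\overline P=4,\quad P_{\rm up}=P_{\rm down}=1,\quad P_{\rm start}=2-\xi_2,\quad P_{\rm shut}=3.$$

Every commitment is admissible, and the only cost is $1$ per on-period. The system constraints are hard, with

$$D_1=3n,\qquad D_t=(5-2\xi_t)n+\tfrac12\ \ (t\text{ inner}),\qquad D_T=n+1,$$

$$E_1=E_T=4n,\qquad E_t=8n\ \ (t\text{ inner}).$$

A unit crosses its whole output range in three periods, whatever the horizon. Write $\zeta=z_{[2,T-1]}$, which equals $\mathcal T^3_2$ when $T=3$.

Table I lists the four commitments that are on in all inner periods, each with a feasible dispatch. Its last two columns follow the upper-bound tables of [1] and are justified below.

**TABLE I. States, reference dispatches and upper bounds**

| $(u_1,u_T)$ | $\zeta$ | Dispatch $(P_1;\ \text{inner }P_t;\ P_T)$ | UB$(P_{T-1})$ | UB$(P_{T-1}-P_T)$ |
|---|---|---|---|---|
| $11$ | 0 | $v^{11}=(3;\ 4-\xi_t;\ 3)$ | 4 | 1 |
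| $10$ | 0 | $v^{10}=(3;\ 3-\xi_t;\ 0)$ | 3 | 3 |
| $01$ | 0 | $v^{01}=(0;\ 2-\xi_t;\ 1)$ | 2 | 1 |
| $00$ | 1 | $v^{00}=(0;\ 2-\xi_t;\ 0)$ | 2 | 2 |

Direct addition gives

$$D=n(v^{10}+v^{01})+\tfrac12(v^{11}+v^{00}-v^{10}-v^{01}). \tag{11}$$

### B. Comparison of the formulations

**Theorem 4.** *These instances have $Z_{\rm MIP}=(T-1)N+1$, and the following hold.*

*(a) A locally ideal formulation whose state variables include $\zeta$ has a $0$-tree with three leaves. For $T=3$, so does 3P-HD.*

*(b) Take any formulation, locally ideal or not, in which each state variable depends on at most $T-1$ consecutive periods. Then every $\varepsilon$-tree with $\varepsilon<1$ has at least $\binom N{N/2}$ leaves.*

*Proof.* Consider a feasible point of the locally ideal relaxation, and write each unit as a mixture of schedules. The capacity requirement forces all these schedules to be on in every inner period.

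Between consecutive inner periods the load changes by $\pm N$. So every schedule ramps at its full rate in the direction of the load, and $P_{T-1}=P_2+\xi_2$. In particular, $P_{T-1}\le2$ for a schedule that starts in period 2.

Together with (2), this gives the upper bounds in Table I. In linear form they read

$$P_{T-1}\le1+2u_1+u_T+\zeta,\qquad P_{T-1}-P_T\le3-2u_T-\zeta. \tag{12}$$

Put $\sigma_1=\sum_iu_{i,1}-n$, $\sigma_T=\sum_iu_{i,T}-n$ and $x=\sum_i\zeta_i$. The capacity requirement gives $\sigma_1,\sigma_T\ge0$. The number of on-periods is $(T-1)N+\sigma_1+\sigma_T$. Summing (12) over the units gives

$$2\sigma_1+\sigma_T+x\ge\tfrac12,\qquad2\sigma_T+x\le\tfrac12. \tag{13}$$

If $\sigma_1=\sigma_T=0$, then $x=1/2$, which no actual commitment attains. Hence $Z_{\rm MIP}\ge(T-1)N+1$.

To attain this value, start with $n$ units at $v^{10}$ and $n$ units at $v^{01}$. Change one unit of the second kind to the dispatch $(\tfrac32;\ \tfrac52-\xi_t;\ 2)$. Lower the first output of two units of the first kind to $\tfrac94$. All constraints hold, and one on-period has been added.

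(a) Branch on $\sigma_1+\sigma_T\le0$ or $\sigma_1+\sigma_T\ge1$. The second node has value at least $Z_{\rm MIP}$. Split the first into $x\le0$ and $x\ge1$. Both parts are infeasible by (13).

For 3P-HD with $T=3$, the capacity requirement again gives $u_2=1$. The logical and minimum down time constraints then give $s_2=1-u_1$ and $d_3=1-u_3$. With $\tilde P_t=(P_t-u_t)/3$, inequalities (46) and (61) of [1] become exactly (12). The same tree therefore works.

(b) We use a midpoint argument, as in [9]. Let $u^{11},u^{10},u^{01},u^{00}$ be the commitments of Table I. Each state variable ignores period $1$ or period $T$, so

$$\varphi(u^{10})+\varphi(u^{01})=\varphi(u^{11})+\varphi(u^{00}). \tag{14}$$

There are $\binom Nn$ ways to assign $u^{10}$ to $n$ units and $u^{01}$ to the rest. Suppose two of them lie in the same leaf, and take their midpoint with the reference dispatches.

Some unit is then an equal mixture of $u^{10}$ and $u^{01}$. Replace that one mixture by the equal mixture of $u^{11}$ and $u^{00}$. By (14) its state is unchanged, so the branching constraints still hold. By (11) the load is now met exactly. The capacity requirement also holds, and the cost is $(T-1)N=Z_{\rm MIP}-1$.

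Hence in an $\varepsilon$-tree with $\varepsilon<1$, all $\binom Nn$ assignments lie in different leaves. ∎

*Remark 4.* The separation does not depend on branching on $x$. One can branch on the single variables $\zeta_1,\dots,\zeta_N$ in turn, since each branch $\zeta_i=1$ is infeasible by (13). This gives $N+2$ leaves. The remaining split, on $\sigma_1+\sigma_T$, only rounds up an integer objective.

## V. CONCLUSION

Locally ideal formulations with different state variables have the same root bound, but their search trees can differ exponentially. In the fixed-horizon penalized model of Section II, general branching admits trees of size independent of $N$, at every fixed positive tolerance, exactly when the state variables span the run indicators. Eliminating such variables can therefore be costly even when the projection is exact.

The results concern the existence of trees. The constant $F$ is very large, and no claim is made about the running time of present solvers. The lower bounds do not cover cutting planes that use the system constraints, or reductions by symmetry or dominance. Whether the same characterization holds for branch-and-cut is left open.

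## APPENDIX A. THE SECOND BOUND IN THEOREM 1(a)

Put $\Gamma=NTB/\varepsilon$ and $Z=Z_{\rm MIP}$. Clipping $D_t$ and $E_t$ to $[0,NB]$ changes $J$ by a constant on the relaxation, so assume they lie in this range. Then $J(a)=\max_{\lambda\in\mathcal B}\ell(a,\lambda)$, where

$$\ell(a,\lambda)=C+\lambda'\cdot(D-P)+\lambda''\cdot(E-W),\qquad\lambda=(\lambda',\lambda'')\in\mathcal B=[-\Lambda,\Lambda]^T\times[0,\Lambda]^T.$$

*Measurements.* Let $\rho=\varepsilon/(8BNTm)$. Given points $a_{iI}\in A_{i,I}$ of norm $\Gamma^{O(1)}$, consider

$$s=\rho\sum_{i,I}z_{iI}\lfloor a_{iI}/\rho\rfloor.$$

The $m$ coordinates of $s/\rho$ are branching functions, each with $\Gamma^{O(1)}$ possible integer values. To *measure* the points is to branch until $s$ is fixed. This splits a node into $\Gamma^{O(T)}$ nodes. At each of them, every relaxed point satisfies

$$\Big|\ell(s,\lambda)-\ell\Big(\sum_{i,I} z_{iI}a_{iI},\lambda\Big)\Big|\le\varepsilon/8\qquad(\lambda\in\mathcal B). \tag{15}$$

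*Phase 1: search over prices.* This is the center-of-gravity method with a certificate, in the manner of [21]. Maintain a convex price region, initially $\mathcal B$. In round $j$, let $\lambda_j$ be its centroid. Choose $a^j_{iI}$ to minimize $\ell(\cdot,\lambda_j)$ over $A_{i,I}$. Measure these points, with result $s_j$.

If $\ell(s_j,\lambda_j)\ge Z-7\varepsilon/8$, then (7) and (15) show that the node has value at least $Z-\varepsilon$. It becomes a leaf.

Otherwise, discard all prices with $\ell(s_j,\lambda)<Z-7\varepsilon/8$. A half-space containing the centroid of a convex body contains at least a $1/e$ fraction of its volume [22]. So the volume falls by a constant factor.

Choose $\tau=\Gamma^{-O(1)}$ in $(0,1)$ so that $\tau$ times the variation of any $\ell(s_j,\cdot)$ on $\mathcal B$ is at most $\varepsilon/8$. Stop when the volume is below $\tau^{2T}\operatorname{vol}\mathcal B$. This takes $O(T\log\Gamma)$ rounds.

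For each $\lambda\in\mathcal B$, some point of $(1-\tau)\lambda+\tau\mathcal B$ has now been discarded. Hence $\min_j\ell(s_j,\lambda)\le Z-3\varepsilon/4$. The minimax theorem gives convex weights $\theta_j$ with $J(\sum_j\theta_js_j)\le Z-3\varepsilon/4$.

Measure the points $a^*_{iI}=\sum_j\theta_ja^j_{iI}\in A_{i,I}$, with result $s^*$. If the resulting node is nonempty, two uses of (15) give $J(s^*)\le Z-\varepsilon/2$.

No admissible commitment of the fleet has the measured value $s^*$. If one did, dispatching its runs at $a^*_{iI}$ would give an objective of at most $Z-3\varepsilon/8$.

*Phase 2: halving.* We now have a group of units whose measured sum is fixed at a value that no admissible commitment of the group attains. Split the group in half and measure the points $a^*_{iI}$ of the first half. This fixes the sums of both halves, and at least one of the two is unattainable. Continue with that half.

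After at most $\lceil\log_2N\rceil$ rounds, one unit remains. Branch on its $T$ commitment variables. In a locally ideal formulation, a binary $u$ must be admissible and forces $z=z(u)$. So all resulting nodes are empty.

Each path contains $O(T\log\Gamma)$ measurements. The tree therefore has at most $2^T\Gamma^{O(T^2\log\Gamma)}$ leaves, which is the second bound in (4). ∎

## APPENDIX B. PROOF OF LEMMA 3

Suppose $\sum_I\nu_Ie_I=0$ for all integer limits in $[1,3T^2]$ with $\underline P=1$. We show that $\nu=0$.

First let $I=[h,k]$ with $1<h\le k<T$. Fix

$$P_{\rm up}=T,\qquad P_{\rm down}=1,\qquad P_{\rm shut}=T^2,\qquad\overline P=3T^2.$$

For each interval $I'=[h',k']$ containing $h$, regard $e_{I'}(h)$ as a function of $P_{\rm start}$. It is constant if $h'=1$. Otherwise it has one breakpoint, at an integer, where its slope falls from $1$ to $0$.

If $k'=T$, the breakpoint exceeds $2T^2$. If $k'<T$, it equals $T^2+(k'-h)-(h-h')T$. Only $I'=I$ has its breakpoint at $T^2+k-h$. The second difference of $\sum_{I'}\nu_{I'}e_{I'}(h)$ at that integer is therefore $-\nu_I$, and so $\nu_I=0$.

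Next take $\overline P=P_{\rm shut}=2$ and $P_{\rm up}=P_{\rm down}=1$. Raising $P_{\rm start}$ from $1$ to $2$ changes coordinate $h>1$ of the sum by $\sum_k\nu_{[h,k]}=\nu_{[h,T]}$. So these coefficients vanish too.

Finally, $P_{\rm start}=2$ gives $\sum_{k\ge t}\nu_{[1,k]}=0$ for every $t$. Hence $\nu=0$. ∎
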